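# Noise Benefits in Iterative Bayesian Inference: How Many Rules Does a Posterior Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Each Bayesian update with an $m$-rule fuzzy system or an $m$-component mixture multiplies the size of the posterior by $m$. This paper shows that noise removes this exponential explosion for a static parameter of fixed dimension $d$. A random selection of $O(n^d\log n)$ of the $m^n$ rules reproduces the posterior after $n$ updates to any fixed relative accuracy at every point. The bound holds for all data and for all the standard nonnegative if-part sets. It does not depend on their centers, widths, or weights. The exponent $d$ is optimal.

A second theorem covers conjugate models whose likelihoods come from sum-product recursions. It shows that the posterior of an $m$-state hidden Markov model with $D$ natural parameters needs $(n/D)^{(1+o(1))D\log_2 m}$ components in the worst case when $m$ is large. A last theorem treats Gaussian sum filters. A scalar state needs only $O(nm\log(nm))$ components. A planar state can need exponentially many.

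## 1. Preview of Results

Osoba's dissertation [14] develops Bayesian inference with fuzzy approximators in joint work with Mitaim and Kosko. It shows that Bayes theorem preserves the form of a standard additive model (SAM) but multiplies the rule counts. Its last three chapters pose this *rule explosion* as an open problem. The dissertation ends by suggesting that iterative Bayesian inference might have a noise benefit. This paper uses noise to solve the rule-explosion problem.

Call $g$ an **$\epsilon$-approximation** of a nonnegative function $f$ on $\Theta$ if
$$e^{-\epsilon}f(\theta)\le g(\theta)\le e^{\epsilon}f(\theta)\qquad\text{for all }\theta\in\Theta .$$
Iteration calls for relative error because later data can move the posterior to a region where it is now tiny. These bounds survive integration and multiplication by any likelihood. Normalization at most doubles $\epsilon$. The bounds also imply uniform approximation in the sense of [14] when the posterior is bounded.

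The three main results follow in brief. The tolerance $\epsilon$ is fixed here.

**Fuzzy systems (Theorems 2 and 3).** *Fix $m$, $d$, and the shape of the if-part sets. Every product of $n$ SAMs with $m$ rules has an $\epsilon$-approximation by a SAM with $O(n^d\log n)$ rules. Some products of two-rule Gaussian SAMs require $(n/d)^d$ Gaussian rules.*

**Hidden Markov models (Theorems 4–6).** *Let $N^*$ be the worst-case number of conjugate components that an $\epsilon$-approximation requires. Then $N^*$ is polynomial in $n$ for fixed $m$ and $D$. A one-pass recursion finds an approximation of polynomial size. And*
$$\ln N^*=(1+o(1))\,D\,\log_2(n/D)\,\ln m \tag{1}$$
*when $n/D\to\infty$ and $\ln m/\ln\ln(n/D)\to\infty$.*

**Gaussian sum filters (Theorem 7).** *A scalar linear Gaussian system with $m$-component mixture likelihoods needs only $O(nm\log(nm))$ components. A planar system with $m=2$ can need $\Omega(2^n)$.*

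### 1.1 A Brief History of Mixture Reduction

The explosion already appears in the Gaussian sum filter of Sorenson and Alspach [19]. Standard remedies merge components [17], resample them [7], or sample the product on a multiscale tree [10]. They give no polynomial size bound for uniform relative error on arbitrary data. Grids and rounding give bounds that grow with the ratio of the data range to the component widths. Lerner and Parr [12] used subset sums to prove that inference in switching Gaussian models is NP-hard.

Other work counts the terms that are *largest* somewhere. Gritzmann and Sturmfels [8] counted them for products. Pachter and Sturmfels [15] counted them for graphical models with integer statistics. Gusfield [9] gave a quasi-polynomial bound for shortest paths with one real parameter. Carstensen [4] and Mulmuley and Shah [13] gave quasi-polynomial lower bounds. Barth, Funke, and Proissl [2] treated several parameters.

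Such counts do not control a sum. The constant term is always a largest term of $1+\sum_{j=1}^K e^{-\lambda(\theta-j)^2}$. But an accurate approximation must keep all $K$ bumps when $\lambda$ is large.

The proofs below borrow three tools. Sampling terms by their sensitivities is due to Langberg and Schulman [11]. Sampling by noisy maximization is the Gumbel-max method that underlies perturb-and-MAP [16]. The comparison of two noise rates in Lemma 4 adapts an argument of Clarkson and Shor [5]. The total sensitivity is also the Shtarkov sum [18] of the hidden labels. Drmota et al. [6] studied that sum for logistic regression with unbounded weights. The main new step here is a way to bound it through nested sums and products.

## 2. Noisy Rule Selection

Let $f=\sum_J w_J$ be a finite sum of nonnegative functions on a set $\Theta$. Terms keep their labels even when they coincide. The terms of a product of sums are all the products of their terms. We ignore points where $f=0$ because every term vanishes there. Define the *share*, the *sensitivity*, and the *total sensitivity* as
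$$p_J(\theta)=\frac{w_J(\theta)}{f(\theta)},\qquad s_J=\sup_\theta p_J(\theta),\qquad S(f)=\sum_J s_J .$$
Then $S(f+g)\le S(f)+S(g)$. Also $S(f)\ge1$ if $f$ is not identically zero.

The letter $C$ denotes absolute constants. Assume $m\ge2$ throughout. Assume $0<\epsilon\le1$ and $0<\delta<1$ in the upper bounds.

### 2.1 Noisy Winners

Give each term an independent exponential noise sample $E_J$ with mean one. The **noisy winner** at $\theta$ is the label that maximizes $w_J(\theta)/E_J$. The variables $E_J/w_J(\theta)$ are independent exponentials with rates $w_J(\theta)$. So $J$ wins at $\theta$ with probability $p_J(\theta)$.

The same noise serves every $\theta$. This turns a bound on sensitivities into a count of winners.

**Lemma 1. [Winner Bound]:** *Suppose one random experiment assigns a label $J(\theta)$ to every $\theta$ so that $P(J(\theta)=J)=p_J(\theta)$. Then $S(f)$ is at most the expected number of distinct labels.*

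*Proof.* Choose any point $\theta_J$ for each $J$. Then $\sum_Jp_J(\theta_J)=\mathbb E\,\#\{J:J(\theta_J)=J\}$. Take the supremum over these choices. ∎

### 2.2 The Noisy Pruning Theorem

Let $\mathcal A$ be a family of nonnegative functions on $\Theta$. A *test* asks whether $a(\theta)>c\,a'(\theta)$ for given $a,a'\in\mathcal A$ and $c>0$. The family has **comparison dimension** $d$ with constant $\kappa\ge1$ if any $L\ge1$ tests give at most $(\kappa L)^d$ answer patterns as $\theta$ varies.

Exponentials of affine functions on $\mathbb R^D$ have comparison dimension $D$ with $\kappa=2$. This holds because $L$ half-spaces give at most $\sum_{i\le D}\binom Li\le(2L)^D$ patterns.

Suppose $f$ has at most $K$ terms. Put $r_J=s_J+1/K$ and $R=\sum_Jr_J$. **Noisy pruning** draws $N$ independent labels $J_1,\dots,J_N$ with probabilities $r_J/R$. It returns
$$\tilde f=\frac1N\sum_{k=1}^N\frac{R}{r_{J_k}}\,w_{J_k}=\sum_J\omega_Jw_J .$$
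At most $N$ weights $\omega_J$ are nonzero. Every weight has mean one.

**Theorem 1. [Noisy Pruning]:** *Let $f=f_1\cdots f_n$. Suppose each $f_t$ is a sum of at most $m$ positive multiples of functions from a family with comparison dimension $d$ and constant $\kappa$. Put $K=m^n$ and suppose*
$$N\ge C\,S(f)\,\epsilon^{-2}\big[d\ln(\kappa nm/\epsilon)+\ln(1/\delta)\big].$$
*Then $\tilde f$ is an $\epsilon$-approximation of $f$ with probability at least $1-\delta$. On this event $S(\tilde f)\le e^\epsilon(S(f)+1)$.*

*Proof.* Put $\rho=\tilde f/f=\sum_J\omega_Jp_J$. The value $\rho(\theta)$ is an average of $N$ independent variables in $[0,R]$ with mean one. Also $R\le2S(f)$. So the Chernoff bound gives
$$P\big(|\rho(\theta)-1|>\epsilon/8\big)\le2\exp\big(-N\epsilon^2/(384\,S(f))\big). \tag{2}$$

We next reduce $\Theta$ to finitely many points. Write $f_t=\sum_jw_{tj}$ and $p_{tj}=w_{tj}/f_t$. Put
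$$\gamma=\frac{\epsilon}{8n},\qquad \eta=\frac{\epsilon}{16K^2},\qquad I=\lceil\gamma^{-1}\ln(1/\eta)\rceil .$$
Then $m\eta\le\gamma$. Apply the tests $w_{tj'}>e^{i\gamma}w_{tj}$ for all $t,j,j'$ and all integers $|i|\le I$. The logarithm of the number of answer patterns is at most $Cd\ln(\kappa nm/\epsilon)$.

Let $\theta$ and $\theta'$ give the same answers. Suppose $p_{tj}(\theta)\ge\eta$. Then every ratio $w_{tj'}/w_{tj}$ is at most $e^{I\gamma}$ at $\theta$. The tests imply that $w_{tj}(\theta')>0$. They also imply that each such ratio at $\theta'$ is at most $\eta$ plus $e^\gamma$ times its value at $\theta$. Sum over $j'$:
$$\frac1{p_{tj}(\theta')}\le\frac{e^\gamma}{p_{tj}(\theta)}+m\eta\le\frac{e^{2\gamma}}{p_{tj}(\theta)} .$$
Every factor of $p_J(\theta)$ is at least $\eta$ if $p_J(\theta)\ge\eta$. So in all cases
$$p_J(\theta)\le e^{\epsilon/4}p_J(\theta')+\eta .$$
The weights satisfy $\sum_J\omega_J\le RK\le2K^2$. Thus
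$$\rho(\theta)\le e^{\epsilon/4}\rho(\theta')+\epsilon/8 . \tag{3}$$
The same inequality holds with $\theta$ and $\theta'$ exchanged.

Choose one point for each answer pattern. A union bound in (2) gives $|\rho-1|\le\epsilon/8$ at all these points with probability at least $1-\delta$. Then (3) gives
$$e^{-\epsilon}\le e^{-\epsilon/4}(1-\epsilon/4)\le\rho\le e^{\epsilon/4}(1+\epsilon/4)\le e^\epsilon$$
everywhere. It follows that $S(\tilde f)\le e^\epsilon\sum_J\omega_Js_J\le e^\epsilon R\le e^\epsilon(S(f)+1)$. ∎

The one-factor case applies to any sum of at most $K$ terms from the family. It needs $C\,S(f)\,\epsilon^{-2}[d\ln(\kappa K/\epsilon)+\ln(1/\delta)]$ draws.

## 3. Application: Iterative Inference with Fuzzy Systems

An $m$-rule SAM has the form
$$F(\theta)=\frac{\sum_{j=1}^m v_jc_j\,a_j(\theta)}{\sum_{j=1}^m v_j\,a_j(\theta)} .$$
The if-part set functions $a_j$ and the centroids $c_j$ are nonnegative. The number $v_j>0$ is the rule weight times the then-part volume. The denominator is positive on $\Theta\subset\mathbb R^d$.

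The iterated posterior is proportional to a product $F_1\cdots F_n$ of such systems. The prior counts as one factor. Scaling the centroids normalizes a SAM. So it suffices to approximate the product.

The usual if-part families have comparison dimension $d$. This follows from two published results. The real field with exponentiation is o-minimal [21]. And any $L$ instances of a fixed formula in an o-minimal structure give $O(L^d)$ truth patterns as $d$ free variables vary [1, Theorem 1.1].

So we may use any family given by a fixed piecewise formula in arithmetic operations, exponentials, and logarithms. This includes the Gaussian, Cauchy, Laplace, triangle, hyperbolic-tangent, beta, and gamma sets of [14]. The constant $\kappa$ depends on the formula but not on the centers, widths, or exponents.

### 3.1 The Polynomial Rule Theorem

**Theorem 2. [Polynomial Rule Bound]:** *Let $F_1,\dots,F_n$ be SAMs with at most $m$ rules each. Suppose their if-part sets come from a family with comparison dimension $d$ and constant $\kappa$. Then $F_1\cdots F_n$ has an $\epsilon$-approximation by a SAM with at most*
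$$C\,\epsilon^{-2}\,d\,\ln(\kappa nm/\epsilon)\,(\kappa nm^2)^d$$
*rules. Its if-part sets are among the $m^n$ product sets.*

*Proof.* Write the product as $A/B$. Here $A$ is the product of the numerators and $B$ is the product of the denominators. We may assume that $A$ is not identically zero.

Inject independent noise into each factor of $B$. Let $J(\theta)$ list the $n$ noisy winners and break ties by least index. Independence makes $P(J(\theta)=J)$ equal to the share of the product term $J$. At most $nm^2$ tests determine all the winners. So Lemma 1 gives $S(B)\le(\kappa nm^2)^d$. The same bound holds for $A$.

Theorem 1 gives $(\epsilon/3)$-approximations $\tilde A=\sum\alpha_Ja_J$ and $\tilde B=\sum\beta_Ja_J$ of the stated size. The $a_J$ are product sets. The ratio $A/B$ is bounded. So $\tilde B+\eta\tilde A$ is a $(2\epsilon/3)$-approximation of $B$ for small $\eta>0$.

Keep the rules that occur in $\tilde A$ or $\tilde B$. Set $v_J=\beta_J+\eta\alpha_J$ and $c_J=\alpha_J/v_J$. The resulting SAM equals $\tilde A/(\tilde B+\eta\tilde A)$. This is an $\epsilon$-approximation of $A/B$. ∎

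The theorem needs neither conjugacy nor a compact domain. The argument for $A$ alone covers products of mixture likelihoods.

### 3.2 Optimality of the Exponent

**Theorem 3. [Rule Lower Bound]:** *Let $n\ge d$ and $M=(\lfloor n/d\rfloor+1)^d$.*

*(a) For each $\epsilon>0$ there are $n$ two-rule Gaussian SAMs on a cube such that every Gaussian SAM that $\epsilon$-approximates their product has at least $M$ rules.*

*(b) For each $\gamma>0$ there are a Gaussian prior and $n$ two-component Gaussian mixture likelihoods whose posterior has total variation distance at least $1-N/M-\gamma$ from every mixture of $N$ Gaussians.*

The approximators may use any centers and covariances. The proof uses Lemmas 2 and 3 below.

*Proof.* Put $r=\lfloor n/d\rfloor$ and
$$f_\lambda(\theta)=\prod_{i=1}^d\prod_{k=1}^r\Big(1+e^{\lambda(\theta_i-k+1/2)}\Big).$$
A different term of $f_\lambda$ is strictly largest at each of the $M$ points of $\{0,\dots,r\}^d$.

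The reciprocal of each factor is a Gaussian SAM with two rules of equal width and with centroids $1$ and $0$. Take the other $n-rd$ systems to be constant. Work on $[-1,r+1]^d$. The reciprocal of an approximating SAM is a ratio of two Gaussian sums that approximates $f_\lambda$. Lemma 2 proves (a).

Now take the posterior proportional to $e^{-\lambda\|\theta\|^2/2}f_\lambda$. Divide the Gaussian factor evenly among the prior and the $n$ likelihoods. This gives the required form. Completing the square shows that the posterior has one term $e^{-\lambda\|\theta-j\|^2/2}$ for each grid point $j$. Every other term is one of these times a constant at most $e^{-\lambda}$. So the posterior tends to the uniform law on the grid as $\lambda\to\infty$. Lemma 3 proves (b). ∎

**Lemma 2. [Dominant Terms]:** *Let $f_\lambda=\sum_je^{\lambda q_j}$ for finitely many affine functions $q_j$ on a cube. Suppose that $M$ of the $q_j$ are each strictly largest at some interior point. Fix $\epsilon$ and take $\lambda$ large. Then no ratio $A/B$ is an $\epsilon$-approximation of $f_\lambda$ if $A$ and $B$ each sum fewer than $M$ exponentials of polynomials of degree at most two.*

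*Proof.* Suppose such a ratio exists. All constants in this proof are independent of $\lambda$.

Each of the $M$ functions $q_j$ exceeds all the others by some $\gamma>0$ on a ball $U_j$. Partition $U_j$ according to the largest terms of $A$ and $B$. Some exponents $\alpha_j$ of $A$ and $\beta_j$ of $B$ are both largest on a set $U_j'$ of measure at least $|U_j|/M^2$. So
$$\alpha_j-\beta_j-\lambda q_j=O(1) \tag{4}$$
on $U_j'$.

The Remez inequality [3] bounds a polynomial on a cube by a constant times its supremum on a measurable subset. The constant depends only on the degree, the dimension, and the relative measure of the subset. Thus (4) holds on the whole cube.

Some $i\ne j$ have $\alpha_i=\alpha_j$ because $A$ has fewer than $M$ terms. Then $\beta_i-\beta_j=\lambda(q_j-q_i)+O(1)$. The left side is at most zero on $U_j'$. The right side is at least $\lambda\gamma-O(1)$ there. This is a contradiction for large $\lambda$. ∎

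**Lemma 3. [Isolated Modes]:** *Suppose $\pi_\lambda$ converges weakly to the uniform law on $M$ distinct points. Then its total variation distance from every mixture of $N$ Gaussians is at least $1-N/M-o(1)$. The error term is uniform over the mixtures.*

*Proof.* Put a ball of small radius $\rho$ around each point. Project a Gaussian onto the line through two of the points. Its mean lies at least half their distance from one of them. A scalar Gaussian density is at most $1/t$ at distance $t$ from its mean. So one of the two balls has mass $O(\rho)$.

Thus each Gaussian gives mass $O(\rho)$ to all balls but at most one. A mixture of $N$ Gaussians gives mass $O(M\rho)$ to some union of $M-N$ balls. The law $\pi_\lambda$ gives this union mass $1-N/M-o(1)$. Let $\lambda\to\infty$ and then $\rho\to0$. ∎

## 4. Application: Hidden Markov Models

Let $j_1,\dots,j_n$ be hidden states in $\{1,\dots,m\}$ after a fixed start state $j_0$. A conjugate hidden Markov model (HMM) has the likelihood
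$$f(u)=\sum_{j_1,\dots,j_n}\prod_{t=1}^nw_t(j_{t-1},j_t;u),\qquad w_t(i,j;u)=c_t(i,j)\,e^{\langle a_t(i,j),\,u\rangle}. \tag{5}$$
The vector $u=u(\theta)\in\mathbb R^D$ lists the natural parameters and any log-normalizers. The numbers $c_t\ge0$ and the vectors $a_t$ may depend on the data in any way. HMMs with Gaussian, Poisson, or gamma emissions have this form. A conjugate prior gives a posterior mixture with up to $m^n$ components. Pruning (5) prunes that mixture.

The proof of Theorem 2 fails here because the hidden labels are dependent. Independent noise at each step no longer samples their joint law. So we give each whole path its own noise. We then compare noise on paths with noise on half-paths.

### 4.1 The Geometry of Noisy Winners

An **exponential sum** is a finite sum of exponentials of affine functions of $u\in\mathbb R^D$. Give independent noise to all terms of the exponential sums $f_1,\dots,f_k$. A tuple $J=(j_1,\dots,j_k)$ **survives** if there is one point $u$ where every $j_i$ is the strict noisy winner of $f_i$. Let $W(f_1,\dots,f_k)$ be the expected number of survivors.

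Lemma 1 gives
$$S(f_1\cdots f_k)\le W(f_1,\dots,f_k). \tag{6}$$
A term of $g$ that wins in $g+h$ also wins in $g$. So
$$W(g+h,f_2,\dots,f_k)\le W(g,f_2,\dots,f_k)+W(h,f_2,\dots,f_k). \tag{7}$$

Products need a noise-free substitute for $W$. Let $p_i(u)$ be the share of $j_i$ in $f_i$. Define
$$\mu_J(x)=\inf_u\sum_{i=1}^k\frac{x_i}{p_i(u)},\qquad \Phi(f_1,\dots,f_k)=\sum_J\int_{(0,\infty)^k}e^{-\mu_J(x)}\,dx .$$

**Lemma 4. [Survival Probability]:** $\ \Phi\le W\le2^{D+k}\,\Phi$.

*Proof.* We first prove a feasibility bound. Let the $h_l$ be finitely many exponentials of affine functions. Suppose $H=\sum_lh_l\ge H_0$ on $\mathbb R^D$. Then
$$P\big(\text{some }u\text{ has }h_l(u)\le E_l\text{ for all }l\big)\le2^De^{-H_0/2}. \tag{8}$$

Let $P_\tau$ give the $E_l$ independent exponential laws with rate $\tau$. The constraints define a polyhedron. Suppose it is nonempty. Let $B$ be the set of constraints that are tight at its point of least norm. Almost surely $|B|\le D$. Indeed $D+1$ tight constraints would put the corresponding values $\ln E_l$ in a fixed affine image of $\mathbb R^D$ inside $\mathbb R^{D+1}$.

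Dropping slack constraints does not move the point of least norm. So this point is the least-norm solution $u_B$ of the constraints in $B$ alone. Let $\Omega_B$ be the set of noise values $E_B$ for which $u_B$ exists and makes all of $B$ tight. The event $\mathcal E_B$ that the system is feasible with tight set $B$ is
$$\{E_B\in\Omega_B\}\cap\{E_l>h_l(u_B)\text{ for all }l\notin B\}.$$
We have $E_l=h_l(u_B)$ for $l\in B$ on $\Omega_B$. Therefore
$$P_\tau(\mathcal E_B)=\tau^{|B|}\int_{\Omega_B}e^{-\tau H(u_B)}\,dE_B .$$
The right side means $e^{-\tau H(0)}$ when $B$ is empty. It follows that $P_1(\mathcal E_B)\le2^De^{-H_0/2}P_{1/2}(\mathcal E_B)$. The events $\mathcal E_B$ are disjoint. Summing over $B$ proves (8).

Now fix $J$ and condition on the noise values $x_1,\dots,x_k$ of its own terms. Put $|x|=\sum_ix_i$. A competing term $l$ of $f_i$ loses at $u$ exactly when $E_l>h_l(u)=x_iw_l(u)/w_{j_i}(u)$. These functions have the sum
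$$H(u)=\sum_i\frac{x_i}{p_i(u)}-|x| .$$
The tuple wins at a given $u$ with probability $e^{-H(u)}$. This fact and (8) give
$$e^{|x|-\mu_J(x)}\le P(J\text{ survives}\mid x)\le2^De^{(|x|-\mu_J(x))/2}.$$
Integrate against the density $e^{-|x|}$. The lower bound becomes $\int e^{-\mu_J}$. The upper bound is at most $2^D\int e^{-\mu_J/2}$. This equals $2^{D+k}\int e^{-\mu_J}$ because $\mu_J$ is homogeneous of degree one. Sum over $J$. ∎

**Lemma 5. [Splitting a Product]:** $\ \Phi(gh,f_2,\dots,f_k)\le\frac e2\,\Phi(g,h,f_2,\dots,f_k)$.

*Proof.* The two sides sum over the same choices of terms. Fix one choice and fix $x_2,\dots,x_k$. Let $p(u)$ and $q(u)$ be the chosen shares in $g$ and $h$. Put $b(u)=\sum_{i\ge2}x_i/p_i(u)$. We must compare
$$I_1=\int_0^\infty\sup_ue^{-b-x/(pq)}\,dx\qquad\text{and}\qquad I_2=\int_0^\infty\!\!\int_0^\infty\sup_ue^{-b-x/p-y/q}\,dx\,dy .$$
The first integrand exceeds $e^{-s}$ on an interval of length $\sup_u(s-b)_+pq$. The second exceeds $e^{-s}$ on a union of triangles with areas $(s-b)_+^2pq/2$. Integrate over these level sets. Shift $s$ by one and use $(r+1)^2\ge4r$:
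$$I_2\ge\int_0^\infty e^{-s-1}\sup_u\frac{(s+1-b)_+^2\,pq}2\,ds\ge\frac2e\int_0^\infty e^{-s}\sup_u(s-b)_+\,pq\,ds=\frac2e\,I_1 .$$
Integrate over $x_2,\dots,x_k$ and sum over the terms. ∎

Splitting products doubles the number of sums. The next lemma brings that number back down.

**Lemma 6. [Reduction to $D$ Sums]:** *Suppose $k\ge D$. Then*
$$W(f_1,\dots,f_k)\le\sum_{I\subset\{1,\dots,k\},\ |I|=D}W\big((f_i)_{i\in I}\big).$$

*Proof.* Say that a sum has $t-1$ ties at $u$ if $t$ of its noisy terms are maximal there. Almost surely no point has more than $D$ ties in all. Otherwise $D+1$ linearly independent differences of the variables $\ln E_l$ would lie in one of finitely many affine images of $\mathbb R^D$.

Let $J$ survive. The points where all its terms are maximal form a nonempty polyhedron. Let $u^*$ be its point of least norm. Choose a set $I$ of size $D$ that contains every sum with a tie at $u^*$.

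The subtuple $J_I$ survives for $(f_i)_{i\in I}$. The constraints from the other sums are slack at $u^*$. So $u^*$ is also the least-norm point of the polyhedron of $J_I$. Each label outside $I$ is the unique winner at $u^*$. Thus the pair $(I,J_I)$ determines $J$ for the given noise. Count the pairs and take expectations. ∎

### 4.2 The Sum-Product Theorem

Let $\mathcal C_0$ be the class of single exponentials of affine functions on $\mathbb R^D$. Let $\mathcal C_\ell$ consist of the sums of at most $m$ products $gh$ with $g,h\in\mathcal C_{\ell-1}$. The classes increase with $\ell$ because $1\in\mathcal C_0$. A member of $\mathcal C_\ell$ can have $m^{2^\ell-1}$ terms.

**Theorem 4. [Sum-Product Sensitivity]:** *Every product $f$ of at most $D$ members of $\mathcal C_\ell$ satisfies*
$$S(f)\le(22m)^{D\ell}.$$

*Proof.* Let $T_\ell$ be the supremum of $W(f_1,\dots,f_D)$ over members of $\mathcal C_\ell$. Then $T_0=1$.

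Apply (7) to each of the $D$ arguments. This bounds $W(f_1,\dots,f_D)$ by a sum of at most $m^D$ quantities $W(g_1h_1,\dots,g_Dh_D)$ with $g_i,h_i\in\mathcal C_{\ell-1}$. Each satisfies
$$\begin{aligned}
W(g_1h_1,\dots,g_Dh_D)&\le4^D\,\Phi(g_1h_1,\dots,g_Dh_D)&&\text{by Lemma 4}\\
&\le(2e)^D\,\Phi(g_1,h_1,\dots,g_D,h_D)&&\text{by Lemma 5}\\
&\le(2e)^D\,W(g_1,h_1,\dots,g_D,h_D)&&\text{by Lemma 4}\\
&\le(2e)^D\tbinom{2D}{D}\,T_{\ell-1}&&\text{by Lemma 6.}
\end{aligned}$$
So $T_\ell\le(8em)^DT_{\ell-1}\le(22m)^DT_{\ell-1}$. Pad the product with factors equal to $1$ and apply (6). ∎

**Corollary 1. [Pruning an HMM Posterior]:** *Let $n\ge D$ and $\ell=\lceil\log_2(n/D)\rceil$. The sum (5) satisfies $S(f)\le(22m)^{D(\ell+1)}$. It has an $\epsilon$-approximation on all of $\mathbb R^D$ that reweights at most*
$$C\,\epsilon^{-2}\,D\,n\,\ln(m/\epsilon)\,(22m)^{D(\ell+1)}$$
*of its terms and discards the rest.*

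*Proof.* Consider the sum over paths through a block of at most $2^\ell$ steps with fixed end states. Conditioning on the middle state writes it as a sum of $m$ products of half-block sums. So it is zero or belongs to $\mathcal C_\ell$ by induction.

Cut the $n$ steps into $D$ such blocks. Fix the last state of each block in one of $m^D$ ways. Theorem 4 and the subadditivity of $S$ give $S(f)\le m^D(22m)^{D\ell}$. Apply the one-factor case of Theorem 1 with $K=m^n$. ∎

Theorem 4 also applies beyond chains. Take a monotone arithmetic circuit of size $s$ that computes a polynomial of degree $r\ge2$. Depth reduction [20] gives an equivalent monotone circuit with $O(\log r)$ layers of two-input products and with sums of fan-in $(sr)^{O(1)}$. Let the inputs be exponentials of affine functions on $\mathbb R^D$. Theorems 1 and 4 then give an approximation with $(sr)^{O(D\log r)}$ terms for fixed $\epsilon$. This covers conjugate latent-tree models and stochastic context-free grammars.

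### 4.3 Optimality of the HMM Exponent

The next construction follows the idea in [4, 13] of encoding the digits of a parameter in a path. Each level uses just two copies of the previous level. This gives the base-two logarithm that matches Corollary 1.

**Theorem 5. [HMM Lower Bound]:** *Put $L=\lfloor\log_2(n/D)\rfloor$ and $b=\lfloor(m-1)/(4L)\rfloor$. Suppose $L\ge1$ and $b\ge2$. Then for each $\epsilon>0$ some sum of the form (5) has no $\epsilon$-approximation with fewer than $b^{DL}$ terms. This holds even if the terms may be arbitrary exponentials of quadratics.*

*Proof.* First take one scalar parameter $\theta$. Use the $b^L$ test points $\theta=(k+\frac12)b^{-L}$ in $(0,1)$. Let $y_1,\dots,y_L$ be the first base-$b$ digits of $\theta$. Put $y_0=0$ and $Y_r=\sum_{i=1}^ry_ib^{-i}$.

The hidden state is an integer register $z$. A *program* is a list of steps. Each step has a fixed sign and changes $z$ by that sign times a choice $y\in\{0,\dots,b-1\}$. Each transition has a *score* that is affine in $\theta$. It also has a *readout* that does not depend on $\theta$. Scores and readouts add along a path. We define both for all integers $z$. A path is *allowed* if it keeps $|z|\le2Lb$. So allowed paths use at most $m$ states.

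We construct programs $P_r^\sigma$ with $2^r-1$ steps for $0\le r\le L$ and $\sigma=\pm1$. Each test point has a *designated* sequence of choices that does not depend on the starting value $z$. It has three properties.

1. Its score does not depend on $z$. Every allowed path with other choices has a smaller score.
2. Its readout is $zY_r$ plus a quantity that does not depend on $z$.
3. It ends at $z+\sigma y_r$ and stays within $2rb$ of $z$.

The empty program serves for $r=0$. The program $P_{r+1}^\sigma$ runs $P_r^\sigma$. It then takes a middle step $z'\to z'+\sigma y$. It then runs $P_r^{-\sigma}$. Its score is a large constant $\Gamma$ times the scores of the two copies plus
$$\sigma\,(\text{first readout})-\sigma\,(\text{second readout})+y\theta-\tfrac12\,y(y+1)\,b^{-r-1}. \tag{9}$$

Suppose both copies make their designated choices. They start at $z$ and at $z+\sigma y_r+\sigma y$. So property 2 reduces (9) to
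$$y(\theta-Y_r)-\tfrac12\,y(y+1)\,b^{-r-1}$$
plus a quantity that depends on neither $z$ nor $y$. The increment from $y-1$ to $y$ is $\theta-Y_r-yb^{-r-1}$. It is positive for $y\le y_{r+1}$ and negative otherwise. So $y=y_{r+1}$ is the unique best middle choice. Designate this sequence of choices.

There are finitely many allowed paths and test points. So a large enough $\Gamma$ makes every deviation inside a copy lose. This proves property 1.

Define the new readout as the readout of the first copy plus $z'yb^{-r-1}$ on the middle step. Its designated value is $zY_{r+1}$ plus a quantity independent of $z$. This proves property 2.

The designated path ends at $z+\sigma y_r+\sigma y_{r+1}-\sigma y_r$. Its second copy starts within $2b$ of $z$. This proves property 3.

Start $P_L^{+1}$ at $z=0$. Then all designated paths are allowed. They differ for different test points because their choices contain all $L$ digits. So $b^L$ paths are each strictly best somewhere.

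Run $D$ such programs in series with one for each coordinate of $u$. Follow each with a zero-score step that resets $z$ to $0$. This takes $D2^L\le n$ steps. Hold the register at $0$ for the remaining steps. Give each allowed transition the weight $e^{\lambda\cdot\text{score}}$ and give all others weight zero. The resulting sum (5) has $b^{DL}$ terms that are each strictly largest somewhere in $(0,1)^D$. Apply Lemma 2 with $B=1$. ∎

Corollary 1 and Theorem 5 together prove (1).

The lower bound occurs in an HMM with Gaussian emissions. The function $e^{\langle a,u\rangle-\|u\|^2/2}$ is proportional to the likelihood of observing $0$ from $\mathcal N(u-a,I)$. The constant path weights normalize to a time-varying Markov chain. The common Gaussian factor does not affect Lemma 2.

### 4.4 The Noisy Bayes Algorithm

Corollary 1 samples from a list of $m^n$ terms. The next algorithm never forms that list. Let $f_{t,j}$ be the exact forward sum over paths of length $t$ that end in state $j$.

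> **Algorithm 1: Noisy Bayes**
>
> Set $g_{0,j_0}=1$ and $g_{0,j}=0$ for $j\ne j_0$. Repeat for $t=1,\dots,n$ and each state $j$:
>
> **B-Step:** Form $\hat g_{t,j}=\sum_ig_{t-1,i}\,w_t(i,j;\cdot)$.
>
> **S-Step:** Compute the sensitivities of its at most $mN$ terms over $\mathbb R^D$.
>
> **N-Step:** Obtain $g_{t,j}$ from $\hat g_{t,j}$ by noisy pruning with $N$ draws.

The S-Step solves one convex program in $D$ variables for each term because $-\ln p_J(u)$ is convex.

**Theorem 6. [Recursive Pruning]:** *Suppose $S_*\ge1$ and $S(f_{t,j})\le S_*$ for all $t$ and $j$. Put $\Lambda=S_*n^3mD/(\delta\epsilon^2)$ and $N=\lceil C\Lambda\ln\Lambda\rceil$. Then with probability at least $1-\delta$ every $g_{t,j}$ is an $\epsilon$-approximation of $f_{t,j}$.*

*Proof.* Write $\hat g_{t,j}=\sum_J\omega_Jw_J$ over the exact paths. Each pruning is conditionally unbiased. So $\mathbb E\,\omega_J=1$. Let $s_J$ be the sensitivity of $J$ in $f_{t,j}$. Markov's inequality shows that
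$$\sum_J\omega_Js_J\le2nmS_*/\delta\quad\text{for all }t,j \tag{10}$$
with probability at least $1-\delta/2$.

Call an N-Step *faulty* if its input has total sensitivity at most $2enmS_*/\delta$ and its output is not an $(\epsilon/n)$-approximation of that input. Condition on the past and apply the one-factor case of Theorem 1 with $K=mN$. The choice of $N$ makes the probability of a fault at most $\delta/(2nm)$.

Suppose (10) holds and no step is faulty. Suppose inductively that each $g_{t-1,i}$ approximates $f_{t-1,i}$ with tolerance $(t-1)\epsilon/n$. The B-Step preserves this tolerance. So $S(\hat g_{t,j})\le e\sum_J\omega_Js_J\le2enmS_*/\delta$. The N-Step therefore adds at most $\epsilon/n$. This completes the induction. ∎

The proof of Corollary 1 supplies $S_*=(22m)^{D(\ell+1)}$. The proof of Theorem 2 supplies $S_*=(2nm^2)^D$ when the labels are independent.

## 5. Application: Gaussian Sum Filters

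Now let the unknown state move. Suppose $\theta_1$ is Gaussian and $\theta_{t+1}=\alpha_t\theta_t+\xi_t$ for independent nondegenerate Gaussian noise $\xi_t$. Suppose the likelihood at time $t$ is a sum of $m$ exponentials of concave quadratics in $\theta_t$. Constant terms are allowed. This includes outlier models and single-target tracking in clutter. The filter density $\phi_n$ of $\theta_n$ is a mixture of $m^n$ Gaussians.

**Theorem 7. [Filter Dichotomy]:**

*(a) Suppose the state is scalar. Then $S(\phi_n)\le2nm$ for all data. The filter has an $\epsilon$-approximation with at most $C\epsilon^{-2}nm\ln(nm/\epsilon)$ Gaussian components.*

*(b) For each $n$ and $\gamma>0$ there are a stable time-invariant planar system with $m=2$ and data for which $\phi_n$ has total variation distance at least $1-N/2^n-\gamma$ from every mixture of $N$ Gaussians.*

*Proof.* (a) The share $p_J(\theta)$ is the posterior probability of the label sequence $J$ given $\theta_n=\theta$. We sample it backward in time.

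Let $\xi_t$ have mean $\beta_t$ and variance $\sigma_t^2$. The posterior density of $\theta_t$ given the later states is proportional to
$$\phi_t(\theta_t)\exp\!\big(-(\theta_{t+1}-\alpha_t\theta_t-\beta_t)^2/(2\sigma_t^2)\big).$$
This is an exponential family in $\theta_t$ with natural parameter $\alpha_t\theta_{t+1}/\sigma_t^2$. So each quantile is monotone in $\theta_{t+1}$. Draw one independent uniform quantile level for each $t<n$. Then every $\theta_t$ is a monotone function of $\theta$.

The labels are independent given the states. Choose label $t$ as the noisy winner of likelihood $t$ at $\theta_t$. The upper envelope of $m$ quadratics has at most $2m-1$ intervals because any two cross at most twice. Assign each endpoint to the interval on its right. So label $t$ changes at most $2m-2$ times as $\theta$ crosses the line. Lemma 1 gives $S(\phi_n)\le1+n(2m-2)$.

Exponentials of scalar quadratics have comparison dimension one with $\kappa=5$. Apply the one-factor case of Theorem 1 twice with tolerance $\epsilon/2$. The first pass leaves $(nm/\epsilon)^{O(1)}$ terms with total sensitivity $O(nm)$. The second pass leaves the stated number.

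(b) Let the state be $(y_t,z_t)$ with
$$y_{t+1}=y_t/2+z_t+\xi_t,\qquad z_{t+1}=\xi_t' .$$
Let the initial coordinates and all process noises be independent $\mathcal N(0,1/\lambda)$. Observe $z_t$ plus noise from the equal mixture of $\mathcal N(1,1/\lambda)$ and $\mathcal N(-1,1/\lambda)$. Let every observation equal zero.

The $z_t$ are then independent under the posterior. Each tends to the uniform law on $\{\pm\frac12\}$ as $\lambda\to\infty$. So the final state tends to $\big(\sum_{t<n}2^{t+1-n}z_t,\ z_n\big)$ with these limiting values. This is uniform on $2^n$ distinct points. Apply Lemma 3. ∎

Part (b) uses the same subset-sum mechanism as [12].

## 6. Conclusion and Future Directions

Rule explosion is avoidable for a static parameter of fixed dimension. Few product rules can win anywhere under one shared draw of noise. This bounds the total sensitivity and lets random pruning keep the whole posterior accurate. The worst-case rule count for Gaussian SAMs is $n^d$ up to a logarithm. Markov dependence among many hidden states multiplies the exponent by about $\log_2m$. A moving scalar state needs a nearly linear number of components. A moving planar state restores the explosion.

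Several questions remain open. The HMM bounds match in the exponent only when $m$ grows with $n$. The best exponent for fixed $m$ lies between $D$ and $D\log_2(22m)+1$. The lower bounds use components that grow sharper with $n$. So a single fixed model may need fewer terms. Algorithm 1 applies only to conjugate models and keeps a polynomial factor more terms than the existence bounds require. And the proofs use positivity throughout. They do not cover the signed sinc sets of [14].
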